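# Landscape Analysis and Inference for High-Dimensional Robust Regression with Arbitrary Errors via the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for regression with a bounded loss, such as Tukey's, typically require the smoothed error distribution to have a single mode. One distant cluster of outliers violates this requirement. We determine when it can be dropped altogether. Among elliptical designs, the risk is free of spurious basins for every error distribution if and only if the design is normal or Student. Among designs with independent coordinates, the answer is an explicit part of the Pearson family. For normal and Student designs, and designs close to them, we prove a high-dimensional landscape theorem that is uniform over all error distributions. After a random tilt of the intercept, a polynomial-time descent method on the nonconvex objective attains the rate $\sqrt{s_0\log(np)/n}$ without a convex warm start. Its output yields valid confidence intervals under skewed, multimodal and heavy-tailed errors.

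## 1 Introduction

Most confidence intervals for a high-dimensional regression coefficient are built by correcting a penalized initial estimator. Examples are the debiased Lasso (Zhang and Zhang, 2014), the decorrelated score (Ning and Liu, 2017) and recursive online-score estimation (Shi et al., 2021). Zheng and Xue (2025) carried the last of these over to nonconvex robust losses. Their starting point is a landscape theorem, which places every stationary point of the penalized objective near the truth.

That theorem assumes symmetric errors with $\mathrm E\ell'(z+\varepsilon)>0$ for all $z>0$, so that the smoothed loss has a single well. Yet the riboflavin data that motivate their work are skewed and contain outliers. As a model for such data, take $\varepsilon\sim0.9N(0,1)+0.1N(20,1)$ with Tukey's loss. The outliers create a second well, and they would do so even if placed symmetrically. The assumption thus fails in the very situation for which bounded losses were designed.

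Related restrictions appear throughout the literature. The single-well condition comes from Mei, Bai and Montanari (2018), the closest earlier work. Loh (2017) controls stationary points near the truth and reaches that region through a convex fit. Elsener and van de Geer (2018) assume symmetric errors, and Zhang et al. (2022) allow a small fraction of gross errors. Montanari and Saeed (2026) analyze Tukey regression sharply for normal designs with $p$ proportional to $n$, again under conditions on the errors. We know of no global landscape result for a bounded loss that covers all error distributions.

In this paper we consider the model
$$Y=X^T\beta_0+\varepsilon,\tag{1}$$
where $\varepsilon$ is independent of $X\in\mathbb R^p$ and is otherwise arbitrary, and we fit an intercept along with the slope. When the errors have several modes, the intercept can settle at any of them. The question is whether the *slope* can be trapped at a wrong value.

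Our approach rests on a differential equation. View the risk as a function of the intercept and the size of the slope error. It solves the heat equation for a normal design and an elliptic equation for a Student design, whatever the errors are. The maximum principle then forbids local minima with a wrong slope. A duality argument shows that, in the design classes we consider, some error distribution traps the slope whenever no such equation exists.

Our contributions are the following.

1. We characterize the designs for which no error distribution traps the slope. The characterization is explicit for elliptical designs and for independent coordinates (Theorem 1).
2. We prove a landscape theorem for the $\ell_1$-penalized empirical risk with $n\gtrsim s_0\log(np)$, whose constants do not depend on the error distribution (Theorem 2). Among elliptical designs, only the normal and Student ones admit this result at every level of the risk (Proposition 1).
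3. We derive a computational guarantee and asymptotically valid confidence intervals (Proposition 2 and Theorem 3).

Several ingredients are classical. That Gaussian smoothing creates no new extrema is the basis of scale-space theory (Koenderink, 1984; Babaud et al., 1986). Stein's identity is used in regression by Brillinger (1982), and its Pearson version is discussed by Diaconis and Zabell (1991). The Student equation is the extension equation of Caffarelli and Silvestre (2007). We also use the quantitative Sard argument of Yomdin (1983) and the strict saddle viewpoint of Ge et al. (2015).

Section 2.1 describes the procedure, Section 2.2 treats the landscape and the algorithm, and Section 2.3 gives the asymptotic theory. Section 3 works out two examples and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

Let $(X_i,Y_i)$, $i\le n$, be a random sample from (1), with $\|\beta_0\|_0\le s_0$ and $s_0\ge1$. Write $\Sigma=\mathrm{Cov}(X)$ and $\widetilde X=(1,X^T)^T$, and let $e_j$ be the $j$th unit vector. For $\theta=(a,\beta)$, put
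$$\Delta=\beta-\beta_0,\qquad t=(\Delta^T\Sigma\Delta)^{1/2},$$
and let $P_\theta$ be the law of $a+X^T\Delta$. With $g(y)=\mathrm E\ell(\varepsilon-y)$, the empirical and population risks are
$$\widehat R(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i-a-X_i^T\beta),\qquad R(\theta)=\mathrm Eg(a+X^T\Delta).$$

### 2.1 Estimation and inference

The initial estimator is obtained by descent on
$$F(a,\beta)=\widehat R(a,\beta)-ca+\lambda\|\beta\|_1,\qquad c\sim\mathrm{Unif}[-c_0,c_0].\tag{2}$$
The tilt $c$ is drawn once, independently of the data. It removes degenerate critical points, and Section 3.2 shows that it cannot be omitted. We impose no constraint on $\|\beta\|_2$.

A confidence interval for $\beta_{0,j_0}$ is constructed in three steps.

**Step 1.** On the first $s_n$ observations, compute $(\tilde a,\tilde\beta)$ by Algorithm 1 below. Apply a screening rule to the same observations to obtain $\widehat{\mathcal M}\subseteq\{1,\dots,p\}\setminus\{j_0\}$. Set the coordinates of $\tilde\beta$ outside $\widehat{\mathcal M}\cup\{j_0\}$ to zero.

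**Step 2.** On the remaining observations, regress $X_{j_0}$ on a constant and $X_{\widehat{\mathcal M}}$ by least squares. Call the residual vector $\widehat Z$.

**Step 3.** For $i>s_n$, let $r_i=Y_i-\tilde a-X_i^T\tilde\beta$. Let $\hat b$ be the sample mean of $\ell''(r_i)$ and $\hat v$ the sample variance of $\ell'(r_i)$. Compute
$$\hat\beta_{j_0}=\tilde\beta_{j_0}+\frac{\sum_{i>s_n}\widehat Z_i\ell'(r_i)}{\hat b\,\|\widehat Z\|_2^2},\qquad\Gamma_n=\frac{\hat b\,\|\widehat Z\|_2}{\sqrt{\hat v}},$$
and report $\hat\beta_{j_0}\pm z_{\alpha/2}/|\Gamma_n|$.

Steps 2 and 3 are a one-step correction (Bickel, 1975) based on a single-split version of the score of Shi et al. (2021). The new theory concerns Step 1.

### 2.2 Initial estimator

#### 2.2.1 Landscape analysis

**Assumption 1.**

(a) The loss is $\ell=1-k$, where $k:\mathbb R\to[0,1]$ is not identically zero, vanishes outside $[-r_0,r_0]$, and has a Lipschitz second derivative. The constant $L\ge1$ bounds $|k'|$, $|k''|$ and the Lipschitz constant of $k''$.

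(b) $X$ has mean zero and a finite nonsingular covariance matrix, and $\varepsilon$ is independent of $X$.

Tukey's loss corresponds to $k(r)=(1-r^2/r_0^2)_+^3$. Nothing is assumed about the law of $\varepsilon$.

Call a bounded open set $U\subset\mathbb R^{1+p}$ *admissible* if its closure contains no point with $\beta=\beta_0$. An admissible set is a *trap* if $R(\theta)<\min_{\partial U}R$ for some $\theta\in U$. Every strict local minimizer with a wrong slope lies in a trap. The design is *benign* if no error distribution produces a trap.

Let $\mathcal P$ be the class of centered laws with finite positive variance that satisfy
$$\mathrm E[W\varphi(W)]=\mathrm E[q(W)\varphi'(W)]\tag{3}$$
for all smooth $\varphi$ with bounded derivative. Here $q$ must be a polynomial of degree at most two that is *nonnegative on the whole real line*. Solving (3) gives a density proportional to $q^{-1}\exp(-\int w/q)$. Hence $\mathcal P$ consists of the centered, finite-variance members of three families:

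- the normal laws, where $q$ is constant;
- the Pearson type IV laws, including Student's, where $q$ has two complex roots;
- the shifted, possibly reflected, inverse gamma laws, where $q$ has a double root.

The uniform, beta and gamma laws are excluded, because their $q$ changes sign.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The design is benign if and only if, for every admissible $U$ and every $\theta\in U$, the law $P_\theta$ is a mixture of the laws $P_{\theta'}$, $\theta'\in\partial U$. In particular, the property does not depend on the loss.*

*(b) If $X$ is an invertible linear image of a vector with independent coordinates, it is benign if and only if the law of each of those coordinates belongs to $\mathcal P$.*

*(c) If $X$ is elliptical, it is benign if and only if it is multivariate normal or multivariate Student. In that case, for every error distribution, every local minimizer of $R$ has $\beta=\beta_0$.*

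*(d) If $X$ is bounded and symmetric about zero, it is not benign.*

*Whenever the design is not benign, a trap is produced by a smooth, compactly supported error density.*

Part (d) shows that, for general bounded covariates, a condition on the errors is unavoidable. Part (c) shows that none is needed for normal or Student covariates. Light tails are not the deciding factor, since the Student law with three degrees of freedom is benign and the uniform law is not.

We now turn to the empirical objective.

**Assumption 2.** For constants $\gamma\in(0,1]$ and $M$, we have $\Sigma\succeq\gamma I$ and $\mathrm E\max_jn^{-1}\sum_iX_{ij}^2\le M^2$.

With bounded variances, the second condition holds for normal designs if $\log p=O(n)$. It holds for Student designs with $\nu>2$ degrees of freedom if $\log p=O(n^{1-2/\nu})$.

For $\nu\in(2,\infty]$, let $W_\nu$ be a Student variable scaled to unit variance, with $W_\infty$ standard normal. Let $d_\nu(X)$ be the supremum over $v\ne0$ of the quadratic Wasserstein distance between $v^TX/(v^T\Sigma v)^{1/2}$ and $W_\nu$. It vanishes for the corresponding normal or Student design. For linear images of independent standardized coordinates, $d_\infty(X)$ is at most the largest distance of a coordinate from $W_\infty$.

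A point is *$\lambda$-stationary* if $F$ has a subgradient there with $\ell_\infty$ norm at most $\lambda/4$. To exclude fits that reject nearly all observations, we work on the observable set
$$\mathcal L_\delta=\{\theta:\widehat R(\theta)+\lambda\|\beta\|_1\le1-\delta\},$$
where $\delta>0$ may be arbitrarily small.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $\nu\in(2,\infty]$ and $\alpha,\delta,\rho,c_0\in(0,1)$. There are positive constants $C_\lambda$, $C_s$ and $\xi\le c_1$, depending only on these numbers and on $(k,\gamma,M)$, with the following property. Assume $d_\nu(X)\le\xi$ and*
$$C_\lambda\sqrt{\frac{\log(np)}n}\le\lambda\le\frac{\xi}{\max(\sqrt{s_0},\|\beta_0\|_1)}.\tag{4}$$
*Then for every error distribution, with probability at least $1-\alpha$, each $\lambda$-stationary point $(a,\beta)\in\mathcal L_\delta$ satisfies at least one of the following.*

*(a) $\|\beta-\beta_0\|_2\le C_s\sqrt{s_0}\lambda$, $\ \|\beta-\beta_0\|_1\le C_ss_0\lambda$, and $g''(a)\ge1/C_s$.*

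*(b) For every $j$ there are $x,y\in[-\rho,\rho]\cap\lambda\mathbb Z$ with $F(a+x,\beta+ye_j)\le F(a,\beta)-c_1$.*

If $\|\beta_0\|_2$ is bounded, (4) can be met as soon as $n\ge Cs_0\log(np)$. Any point of $\mathcal L_\delta$ that minimizes $F$ over a ball of radius $2\rho$ around itself then attains the Lasso rate. A stationary point that fails (a) can be escaped by moving the intercept and any one coefficient, so no search over $p$ directions is needed. The curvature bound in (a) is an assumption in the earlier work and a conclusion here.

The restriction on the design cannot be removed.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $X$ be elliptical with a fixed standardized marginal that is neither normal nor Student. There are an error density and constants $\delta,\rho,c_0>0$ such that, for every $\alpha$, the following holds under (4) with $C_\lambda$ large and $\xi$ small. With probability at least $1-\alpha$, for every $|c|\le c_0$, the objective $F$ has a local minimizer in $\mathcal L_\delta$ with $t\ge1/2$. No move $(x,ye_j)$ with $|x|,|y|\le\rho$ improves it.*

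#### 2.2.2 Computational guarantee

We combine composite gradient descent (Nesterov, 2013) with the two-dimensional search suggested by Theorem 2(b). Let $S_\tau$ denote soft thresholding at level $\tau$. The step size $h$ is given by $1/h=2L\|n^{-1}\sum_i\widetilde X_i\widetilde X_i^T\|_2$.

**Algorithm 1.** From a starting point $(a,\beta)$, repeat the following.

1. Replace $(a,\beta)$ by $\big(a-h(\partial_a\widehat R-c),\ S_{h\lambda}(\beta-h\nabla_\beta\widehat R)\big)$.
2. If this step had Euclidean length at most $h\lambda/8$, minimize $F(a+x,\beta+ye_1)$ over $x,y\in[-\rho,\rho]\cap\lambda\mathbb Z$. Make that move if it lowers $F$ by at least $\lambda$. Otherwise stop and return $(a,\beta)$.

**Proposition 2.** *There is $c_*>0$, depending only on $(k,\nu,\delta)$, such that the following holds when $c_0\le c_*$. Under the conditions of Theorem 2, with probability at least $1-\alpha$, Algorithm 1 started anywhere in $\mathcal L_{2\delta}$ stops within $1+128/(h\lambda^2)$ iterations. Its output satisfies Theorem 2(a).*

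For instance, one may start at $\beta=0$ with any $a$ such that $n^{-1}\sum_ik(Y_i-a)\ge2\delta$.

### 2.3 Asymptotic analysis

**Assumption 3.**

(a) With probability tending to one, $\widehat{\mathcal M}\cup\{j_0\}$ contains the support of $\beta_0$ and $|\widehat{\mathcal M}|\le m_n$, where $m_n^2=o(n)$.

(b) For a constant $C$, we have $\mathrm E(v^TX)^4\le C\|v\|_2^4$ for all $v$, and $\varepsilon$ has a density bounded by $C$. Moreover, $d_\nu(X)\to0$ for a fixed $\nu$.

(c) The numbers $\delta$, $\rho$ and $c_0\le c_*$ are fixed, and the starting point lies in $\mathcal L_{2\delta}$ with probability tending to one.

(d) $s_n=o(n)$, $\ \lambda^2s_n/\log(s_np)\to\infty$, $\ \lambda\|\beta_0\|_1\to0$ and $\sqrt n\,s_0\lambda^2\to0$.

Condition (a) is sure screening. The bounded density in (b) serves only to keep the variance of the score away from zero. Condition (d) can be met whenever $\|\beta_0\|_2=O(1)$ and $s_0\log(np)=o(\sqrt n)$.

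**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and Assumption 2 holds for the first $s_n$ observations. Then*
$$\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})\xrightarrow{d}N(0,1).$$

The intercept $\tilde a$ need not converge. The mode at which the algorithm stops affects the length of the interval, but not its asymptotic coverage.

## 3 Examples

### 3.1 Contaminated models

Take Tukey's loss, $p=1$ and $D>r_0$. Let $\varepsilon$ equal $0$ with probability $1-\pi$ and $2D$ with probability $\pi\in(0,1)$. Then $g$ has strict local minima at $0$ and $2D$.

If $X$ is a random sign, then $R=\{g(a+\Delta)+g(a-\Delta)\}/2$. Hence $(a,\Delta)=(D,D)$ is a strict local minimizer, with $R=1/2$. Arbitrarily light contamination therefore creates a trap that fits half of the data and has an arbitrarily large slope error.

If $X$ is normal, Theorem 1(c) excludes such minimizers, but stationary points with a wrong slope remain. For $\pi=1/2$, symmetry gives $\partial_aR=0$ on the line $a=D$. Along this line, $1-R$ vanishes at $\Delta=0$ and at infinity and is positive in between, so it has an interior maximum. Thus alternative (b) of Theorem 2 reflects genuine saddle points.

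### 3.2 Flat-topped error models

This example shows that Theorem 2 fails without the tilt. Let $\varepsilon$ be uniform on $[-2r_0,2r_0]$, so that $g$ is constant and minimal on $[-r_0,r_0]$. Take $c=0$, $p=n$, $X\sim N(0,I)$, $\beta_0=e_1/\log n$ and $\lambda=(\log n)/\sqrt n$.

At $\theta=0$, the population gradient is smaller than any power of $n$, and the empirical gradient has $\ell_\infty$ norm $O_P(\sqrt{(\log n)/n})$. With probability tending to one, $\theta=0$ is therefore $\lambda$-stationary and lies in $\mathcal L_\delta$ for $\delta=\int k/(8r_0)$.

Alternative (a) fails because the slope error is $1/\log n$. Alternative (b) fails because $R(0)=\min R+o(1)$ and $\widehat R-R\to0$ uniformly over the moves $(x,ye_1)$.

## 4 Conclusion

Whether a bounded loss can trap the slope under unrestricted errors is decided by the design. For normal and Student designs it cannot, and local descent attains the usual high-dimensional rate for every error distribution. For every other elliptical design with finite variance, some error distribution traps it.

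The results have three limitations. The errors must be independent of the covariates. Theorem 2 concerns moves of a fixed, arbitrarily small size, and does not exclude very shallow local minima near saddle points. Finally, for general non-elliptical designs in Theorem 1(b) we have proved only the population statement.

## Appendix: Proofs

Throughout, $g-1\in C_0(\mathbb R)$ and $\int(1-g)=\int k$. Also, $L$ bounds $|g'|$, $|g''|$ and the Lipschitz constant of $g''$, whatever the error distribution.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\phi\in C_0(\mathbb R)$ and $\epsilon>0$, and let $\mathcal K$ be a compact set of parameters. There are a smooth, compactly supported error density and constants $b_1>0$, $b_2$ such that $|b_1R(\theta)+b_2-\int\phi\,dP_\theta|\le\epsilon$ on $\mathcal K$.*

*Proof.* For $f\in C_c^\infty$, put $Tf(y)=-\int k(e-y)f(e)\,de$. Suppose a finite signed measure $m$ annihilates every $Tf$. Then $k*m=0$, so $\hat k\hat m=0$. The transform $\hat k$ is entire and not identically zero, so its zeros are isolated. Since $\hat m$ is continuous, $m=0$. The range of $T$ is therefore dense in $C_0$, and we choose $f$ with $\|Tf-\phi\|_\infty\le\epsilon/2$.

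Let $\chi_N\in C_c^\infty$ take values in $[0,1]$ and equal one on $[-N,N]\supseteq\operatorname{supp}f$. Put $B=\|f\|_\infty+1$, and take the error density $(f+B\chi_N)/b_1$, where $b_1$ normalizes it. Then
$$b_1(g-1)=Tf+B\,T\chi_N.$$
The function $T\chi_N$ is bounded in absolute value by $\int k$, and it equals $-\int k$ on $[-N+r_0,N-r_0]$. The laws $P_\theta$, $\theta\in\mathcal K$, are tight, so a large $N$ gives the claim. ∎

By Lemma 1, any trap of a function $\theta\mapsto\int\phi\,dP_\theta$ with $\phi\in C_0$ is a trap of $R$ for a suitable error density. Taking $\phi=g-1$ proves the last sentence of the theorem.

**Lemma 2.** *Let $W$ be centered with finite positive variance. If its law is not in $\mathcal P$, there is $\phi\in C_c^\infty$ such that $(a,t)\mapsto\mathrm E\phi(a+tW)$ has zero gradient and a positive definite Hessian at $(0,1)$. If its law is in $\mathcal P$, then $q(0)>0$.*

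*Proof.* Put $\widetilde W=(1,W)^T$. As $\phi\in C_c^\infty$ varies subject to $\mathrm E[\phi'(W)\widetilde W]=0$, the Hessians $\mathrm E[\phi''(W)\widetilde W\widetilde W^T]$ form a linear space.

Suppose this space contains no positive definite matrix. By separation, it is orthogonal to some $A\succeq0$ with $A\ne0$. Let $q(w)=(1,w)A(1,w)^T$. The functional $\mathrm E[q(W)\phi''(W)]$ vanishes on the common kernel of $\mathrm E\phi'(W)$ and $\mathrm E[W\phi'(W)]$. Hence there are $b_0,b_1$ with
$$\mathrm E[q(W)\varphi'(W)]=\mathrm E[(b_0+b_1W)\varphi(W)]$$
for every $\varphi\in C_c^\infty$ with integral zero.

To remove the last restriction, fix $\chi\in C_c^\infty$ with $\int\chi=1$. Apply the identity to $\varphi-N^{-1}(\int\varphi)\chi(\cdot/N)$ and let $N\to\infty$. Smooth cutoffs and dominated convergence then extend it to all smooth $\varphi$ with bounded derivative.

The choice $\varphi=1$ gives $b_0=0$. The choice $\varphi(w)=w$ gives $b_1\mathrm EW^2=\mathrm Eq(W)$, which is positive because $q$ has at most one zero. So (3) holds with $q/b_1$, and the law is in $\mathcal P$.

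Finally, suppose (3) holds with $q(0)=0$. Nonnegativity and $\mathrm Eq(W)=\mathrm EW^2$ force $q(w)=w^2$. Then $\varphi=\arctan$ contradicts (3), because $w\arctan w>w^2/(1+w^2)$ for $w\ne0$. ∎

**Part (a).** If $P_\theta$ is such a mixture, then $R(\theta)\ge\min_{\partial U}R$ for every error distribution. Conversely, the mixtures form a convex weak\*-compact subset of the dual of $C_0$, because $\partial U$ is compact and $\theta'\mapsto P_{\theta'}$ is continuous. If $P_\theta$ lies outside this set, separation gives $\phi\in C_0$ with
$$\int\phi\,dP_\theta<\min_{\theta'\in\partial U}\int\phi\,dP_{\theta'}.$$
Lemma 1 then produces a trap.

**Part (b).** After a linear change of parameters, we may assume that $X$ itself has independent coordinates.

Suppose the law of $X_1$ is not in $\mathcal P$, and take $\phi$ from Lemma 2. At $(a,\Delta)=(0,e_1)$, the function $\mathrm E\phi(a+X^T\Delta)$ has zero gradient. Its Hessian is block diagonal. It consists of the positive definite block from Lemma 2 and the entries $\mathrm{Var}(X_j)\mathrm E\phi''(X_1)>0$ for $j\ge2$. Lemma 1 produces a trap.

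Now suppose each $X_j$ satisfies (3) with a polynomial $q_j$, and that $R$ has a trap. Approximate $g-1$ uniformly by $\phi\in C_c^\infty$. For a good enough approximation and small $\epsilon>0$, the function $\mathrm E\phi(a+X^T\Delta)-\epsilon a^2$ still has that trap. It therefore has a local minimizer with $\Delta\ne0$. There, with derivatives of $\phi$ evaluated at $a+X^T\Delta$,
$$\mathrm E[X\phi']=0,\qquad H:=\mathrm E[\widetilde X\widetilde X^T\phi'']\succeq\operatorname{diag}(2\epsilon,0,\dots,0).$$
The polynomial $Q(x)=\sum_j\Delta_j^2q_j(x_j)$ is nonnegative and has degree at most two, so $Q(X)=\widetilde X^TA\widetilde X$ with $A\succeq0$. Applying (3) to each coordinate gives the contradiction
$$0=\mathrm E[(X^T\Delta)\phi']=\mathrm E[Q(X)\phi'']=\operatorname{tr}(AH)\ge2\epsilon Q(0)>0.$$

**Part (c).** All standardized projections of $X$ have the law of one symmetric variable $W$. Hence $R(\theta)=u(a,t)$, where
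$$u(a,t)=\mathrm Eg(a+tW).$$
If the law of $W$ is not in $\mathcal P$, Lemmas 1 and 2 give a trap of the form $\{\theta:(a,t)\in B\}$, where $B$ is a small disc centered at $(0,1)$.

If the law is in $\mathcal P$, symmetry lets us replace $q$ by its even part. Since $\mathrm Eq(W)=1$ and $q(0)>0$, we get $q(w)=1-\kappa+\kappa w^2$ with $\kappa\in[0,1)$. The distributional equation $(qf)'=-wf$ has a unique probability solution, namely the law of $W_\nu$ with $\kappa=1/(\nu-1)$. So $X$ is normal or Student.

For these designs, (3) gives
$$u_t=t\{(1-\kappa)u_{aa}+\kappa u_{tt}\}.\tag{5}$$
The function $u$ is smooth on $t>0$. There, (5) is elliptic if $\kappa>0$, and it is the heat equation with time $t^2/2$ if $\kappa=0$.

We use the strong maximum principle (Protter and Weinberger, 1967, Chapters 2 and 3). An elliptic solution with an interior local minimum is constant near that point. A solution of the heat equation with such a minimum is constant near it at the same and earlier times.

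A local minimizer with $t>0$ would thus make $u(\cdot,t)$ constant on an interval. This function is real analytic, because $1-g$ is integrable and the density of $W$ has a bounded holomorphic extension to a strip. It would therefore be constant on $\mathbb R$. This contradicts $\int\{1-u(a,t)\}\,da=\int k\in(0,\infty)$.

**Part (d).** Let $N(v)=\operatorname{ess\,sup}|v^TX|$, which is a norm. Let $v_*$ maximize $v^T\Sigma v$ over $N(v)=1$, with maximum $\sigma^2$. For small $\epsilon>0$, take
$$U=\{|a|<\epsilon,\ |N(\Delta)-1|<\epsilon\}.$$
Suppose the law of $v_*^TX$ were a mixture over $\partial U$. Almost every component would be supported in $[-1,1]$, which by symmetry means $|a|+N(\Delta)\le1$. On $\partial U$ this forces $N(\Delta)\le1-\epsilon$. Each such component has second moment at most $\epsilon^2+(1-\epsilon)^2\sigma^2<\sigma^2$, a contradiction. Part (a) completes the proof. ∎

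### A.2 Proof of Theorem 2

In this section $W=W_\nu$ has density $f$, and $u(a,t)=\mathrm Eg(a+tW)$, so that (5) holds. Constants $C$ depend only on the quantities listed in the theorem. They never depend on $\xi$, on $(n,p,s_0)$ or on the error distribution.

We first record two facts about $u$. For bounded measurable $\chi$ and $j\le2$, a change of variables shows that the derivatives of $\mathrm E[W^j\chi(a+tW)]$ in $a$ and $t$ are
$$-\frac1t\int\chi(a+tw)(w^jf)'\,dw\qquad\text{and}\qquad-\frac1t\int\chi(a+tw)(w^{j+1}f)'\,dw.$$
Both are $O(\|\chi\|_\infty/t)$, since $\nu>2$. Taking $\chi=g''$ and $\chi=g'''$ shows that
$$\text{all third derivatives of }u\text{ and of }u_a\text{ are bounded by }C/t.\tag{6}$$

Next, couple $V=X^T\Delta/t$ with $W$ so that $\mathrm E(V-W)^2\le\xi^2$. Then
$$|R-u|\le Lt\xi,\qquad|\partial_aR-u_a|\le Lt\xi,\qquad|\Delta^T\nabla_\beta R-tu_t|\le4Lt^2\xi.\tag{7}$$
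For the last bound, the difference equals $t\,\mathrm E\{m(V)-m(W)\}$, where $m(w)=w\{g'(a+tw)-g'(a)\}$ satisfies $|m'(w)|\le2Lt|w|$.

**Lemma 3.** *Let $T\ge1$ and $\eta\in(0,1)$. Let $\mathcal A\subset\mathbb R$ be a set whose $1$-neighborhood has measure at most $A$. Call $c$ bad if some $(a,t)\in\mathcal A\times[0,T]$ has both $|u_a-c|\le\eta$ and $\|\nabla u_a\|_2\le\eta$. The bad values are covered by intervals of total length at most $CAT\eta^{1/3}\log(e/\eta)$.*

*Proof.* Use a grid of squares of side $d=\eta^{1/3}$. At most $A/d$ columns meet $\mathcal A$. Index the rows by $m=0,\dots,\lfloor T/d\rfloor$.

The gradient $\nabla u_a=\mathrm E[(1,W)^Tg''(a+tW)]$ is $C$-Lipschitz on the closed half-plane. So if a square in row $0$ contains a point with $\|\nabla u_a\|_2\le\eta$, then $u_a$ oscillates by at most $C(\eta d+d^2)$ on that square.

On a square in row $m\ge1$, let $Q$ be the quadratic Taylor polynomial of $u_a$ at the center. By (6),
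$$|u_a-Q|\le Cd^2/m,\qquad\|\nabla u_a-\nabla Q\|_2\le Cd/m.$$
The points of the square with $\|\nabla u_a\|_2\le\eta$ lie in the part where $\|\nabla Q\|_2\le\eta+Cd/m$. That part is convex, because $\nabla Q$ is affine. Hence $Q$ oscillates on it by at most $C(\eta d+d^2/m)$.

The bad values arising from one square thus lie in an interval of length $C\{\eta+d^2/\max(m,1)\}$. Summing over the squares gives $CA\{T\eta/d^2+d\log(eT/d)\}$, which proves the claim. ∎

**Lemma 4.** *For each $K\ge1$ there is a random variable $\Xi$ with $\mathrm E\Xi\le CK\sqrt{\log(np)/n}$ such that, for all $a\in\mathbb R$ and $\|\Delta\|_1\le n$,*
$$|\widehat R-R|+|\partial_a\widehat R-\partial_aR|\le\Xi(1+\|\Delta\|_1),$$
$$|\Delta^T\nabla_\beta(\widehat R-R)|\le\Xi(\|\Delta\|_1+1/n)+4Lt^2/K.$$

*Proof.* Write $\mathbb G$ for the sample mean minus the expectation, and put $z=X^T\Delta$. We first show that if $\varphi(\varepsilon,\cdot)$ is real, $\Lambda$-Lipschitz and zero at the origin, then
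$$\mathrm E\sup_{\|\Delta\|_1\le n}\frac{|\mathbb G\varphi(\varepsilon,z)|}{\|\Delta\|_1+1/n}\le C\Lambda\sqrt{\frac{\log(np)}n}.\tag{8}$$
Let $\sigma_i$ be independent random signs. For $0\le m\le m_0=\lceil2\log_2n\rceil$, put $r_m=2^m/n$ and
$$S_m=\frac1{2\Lambda r_m}\sup_{\|\Delta\|_1\le r_m}\Big|\sum_i\sigma_i\varphi(\varepsilon_i,X_i^T\Delta)\Big|.$$
By symmetrization, the left side of (8) is at most $8\Lambda n^{-1}\mathrm E\max_mS_m$.

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathrm E\Phi\Big(\tfrac12\sup_z\Big|\sum_i\sigma_i\varphi_i(z_i)\Big|\Big)\le\mathrm E\Phi\Big(\sup_z\Big|\sum_i\sigma_iz_i\Big|\Big).$$
Here $\Phi$ is convex and increasing, $z$ ranges over a bounded set, and the $\varphi_i$ are contractions vanishing at zero. Conditionally on the data, it gives, for all $x>0$,
$$\mathrm E_\sigma e^{xS_m}\le\mathrm E_\sigma e^{x\|\sum_i\sigma_iX_i\|_\infty}\le2p\exp\Big(\frac{x^2}2\max_j\sum_iX_{ij}^2\Big).$$
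Hence $\mathrm E\max_mS_m\le M\sqrt{2n\log\{2p(m_0+1)\}}$, which proves (8). Complex $\varphi$ are handled through their real and imaginary parts.

Now write $k(r)=\int e^{i\omega r}\hat k(\omega)\,d\omega$. Since $k,k'''\in L^2$, the Cauchy–Schwarz inequality gives $\int(1+\omega^2)|\hat k|<\infty$. In this representation, $a$ enters only through the factor $e^{-i\omega a}$, which has modulus one.

For the first claim, apply (8) to $e^{i\omega\varepsilon}(e^{-i\omega z}-1)$, for which $\Lambda=|\omega|$. Add the bound $\mathrm E|\mathbb Ge^{i\omega\varepsilon}|\le n^{-1/2}$, and integrate against $(1+|\omega|)|\hat k|$.

For the second claim, we must bound $\mathbb G[zk'(\varepsilon-a-z)]$. Let $\bar z$ be $z$ clipped to $[-K,K]$. The function $ze^{-i\omega\bar z}$ is $(1+K|\omega|)$-Lipschitz. Integrating (8) against $|\omega\hat k|$ therefore controls $\mathbb G[zk'(\varepsilon-a-\bar z)]$.

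Replacing $\bar z$ by $z$ changes the summand by at most $4L\,m(z)$, where $m(z)=(|z|-K/2)_+$. Since $\mathrm Em(z)\le t^2/(2K)$, the resulting error is at most $4L|\mathbb Gm(z)|+4Lt^2/K$. A last application of (8), to $m$, completes the proof. ∎

We now prove the theorem. The constant $\xi\le1/2$ is chosen last, small enough for each of the finitely many requirements below. Apply Lemma 4 with $K=1/\xi$. Choose $C_\lambda\ge3$ so that $\Xi\le\xi\lambda$ with probability at least $1-\alpha/2$, and work on this event.

**Localization.** Let $\theta\in\mathcal L_\delta$. By (4), $\lambda\|\Delta\|_1\le2$. Lemma 4 gives
$$|\widehat R-R|+|\partial_a\widehat R-\partial_aR|\le3\xi.\tag{9}$$
This bound persists if we change the intercept, and change one coefficient by at most one. In particular, $1-R(\theta)\ge\delta/2$.

For any $x>0$, the coupling used in (7) gives
$$\frac\delta2\le\sup_y\Pr(|tV-y|\le r_0)\le2\|f\|_\infty\Big(\frac{r_0}t+x\Big)+\frac{\xi^2}{x^2}.$$
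Taking $x=\delta/(16\|f\|_\infty)$ and $\xi$ small yields $t\le T:=\max(1,8\|f\|_\infty r_0/\delta)$. With $b=r_0+2T/\sqrt\delta$, Chebyshev's inequality then gives
$$a\in\mathcal A:=\{a:\Pr(|\varepsilon-a|\le b)\ge\delta/4\}.\tag{10}$$
Since $\int\Pr(|\varepsilon-a|\le b+1)\,da=2(b+1)$, the $1$-neighborhood of $\mathcal A$ has measure at most $A:=8(b+1)/\delta$. The set $\mathcal A$ depends on the error distribution, but $A$ does not.

By Lemma 3, we can fix $\eta$ so that $c$ is bad with probability at most $\alpha/2$. Assume from now on that $c$ is not bad.

**Consequences of stationarity.** Let $\theta\in\mathcal L_\delta$ be $\lambda$-stationary. By (7) and (9), $|u_a-c|\le C\xi\le\eta$. Therefore
$$\|\nabla u_a\|_2>\eta.\tag{11}$$
Let $S$ be the support of $\beta_0$. Every $\zeta\in\partial\|\beta\|_1$ satisfies $\zeta^T\Delta\ge\|\Delta\|_1-2\|\Delta_S\|_1$. Hence
$$\Delta^T\nabla_\beta\widehat R\le2\lambda\|\Delta_S\|_1-\tfrac34\lambda\|\Delta\|_1.$$
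Combining this with Lemma 4 and (7) gives
$$tu_t+\frac\lambda4\|\Delta\|_1\le2\lambda\sqrt{s_0/\gamma}\;t+8L\xi t^2+\lambda^2.\tag{12}$$

The quantities $|u_{at}|$ and $|u_{aa}-g''(a)|$ are at most $Lt$. Also, $|u_t/t-g''(a)|\le L\,\mathrm E[W^2\min(2,t|W|)]$. Fix $t_0>0$ so that all three are at most $\eta/8$ for $t\le t_0$. For such $t$, (11) implies $|g''(a)|\ge3\eta/4$. Let $H$ be the Hessian of $u$ at $(a,t)$, and note that $\|H\|_2\le L$. There are three cases.

*Case 1: $t\le t_0$ and $g''(a)\ge3\eta/4$.* Here $tu_t\ge5\eta t^2/8$. For small $\xi$, (12) becomes
$$\frac\eta2t^2+\frac\lambda4\|\Delta\|_1\le2\lambda\sqrt{s_0/\gamma}\;t+\lambda^2.$$
Thus $t\le C\sqrt{s_0}\lambda$ and $\|\Delta\|_1\le Cs_0\lambda$. Since $\|\Delta\|_2\le t/\sqrt\gamma$, alternative (a) holds.

*Case 2: $t\le t_0$ and $g''(a)\le-3\eta/4$.* The direction $w=(1,0)^T$ has $w^THw\le-\eta/2$.

*Case 3: $t>t_0$.* Dividing (12) by $t$ gives $u_t\le C\xi$. Let $m=\max\{0,-\lambda_{\min}(H)\}$ and $H'=H+mI\succeq0$. By (5),
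$$(1-\kappa)H'_{11}\le(1-\kappa)H'_{11}+\kappa H'_{22}=u_t/t+m\le C\xi+m.$$
The first column of a positive semidefinite matrix $H'$ has squared norm at most $\|H'\|_2H'_{11}$. The first column of $H$ is $\nabla u_a$. So (11) gives
$$\eta<m+\{2L(C\xi+m)/(1-\kappa)\}^{1/2}.$$
For small $\xi$, it follows that $m\ge\mu$, where $\mu\in(0,\eta/2]$ does not depend on $\xi$. Let $w$ be a unit eigenvector for the eigenvalue $-m$, with its sign chosen so that $w_2\ge0$.

**Escape in Cases 2 and 3.** Put
$$G(x)=u(a+xw_1,t+xw_2)-c(a+xw_1).$$
In both cases $G'(0)\le C\xi$ and $G''(0)\le-\mu$. Moreover, $G''$ is $C$-Lipschitz on $[0,\infty)$. This follows from the Lipschitz property of $g''$ in Case 2 and from (6) in Case 3.

Fix $x\in(0,\rho]$, not depending on $\xi$, such that $G''\le-\mu/2$ on $[0,x]$ and $2Tx+x^2\le\gamma\rho^2$. Then
$$G(x)-G(0)\le C\xi-\mu x^2/4.$$

Because $w_2\ge0$, this move can be realized through any coordinate $j$. Indeed, replacing $\beta$ by $\beta+ye_j$ changes $t^2$ to $t^2+2y(\Sigma\Delta)_j+y^2\Sigma_{jj}$. Choose the sign of $y$ so that the middle term is nonnegative. By continuity, some $|y|\le\rho$ changes $t$ to $t+xw_2$.

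Round $xw_1$ and $y$ toward zero to multiples of $\lambda$. The rounding and the change in the penalty together cost at most $C\lambda\le C\xi$. By (7) and (9), replacing $u$ by $\widehat R$ at both points costs at most $C\xi$. So $F$ decreases by at least $\mu x^2/4-C\xi$. For small $\xi$, this proves alternative (b) with $c_1=\mu x^2/8$. ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Define $u$ using the marginal of $X$. The proof of Theorem 1(c) gives an error density, a closed disc $B$ about $(0,1)$ of radius at most $1/2$, and $\delta>0$ such that
$$u(0,1)+3\delta\le\min_{\partial B}u\le1.$$
By Lemma 4, with probability at least $1-\alpha$ we have $|\widehat R-R|\le\lambda(1+\|\Delta\|_1)/2$ everywhere. For $\|\Delta\|_1>n$ the bound is trivial, since $|\widehat R-R|\le1$.

On the compact set $\{\theta:(a,t)\in B\}$, it follows that
$$F(\theta)-\lambda\|\beta_0\|_1\ge u(a,t)-c_0-C\sqrt{s_0}\lambda.$$
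At $a=0$ and $\Delta=e_1/\sqrt{\Sigma_{11}}$, the left side is at most $u(0,1)+C\lambda$.

For small $c_0$ and $\xi$, a minimizer of $F$ over this set therefore satisfies
$$u(a,t)\le u(0,1)+\delta,\qquad\widehat R+\lambda\|\beta\|_1\le u(0,1)+2\delta\le1-\delta.$$
Since $u$ is $2L$-Lipschitz, the corresponding $(a,t)$ is at distance at least $\delta/L$ from $\partial B$. Any $\rho<\delta/\{L(1+M)\}$ has the stated property. ∎

*Proof of Proposition 2.* Take $c_*=\delta/(A+1)$, with $A$ as in Section A.2, and work on the event used there. The gradient of $\widehat R$ is $(1/h)$-Lipschitz. Hence a composite gradient step of length $d$ lowers $F$ by at least $d^2/(2h)$, and it ends at a point having a subgradient of Euclidean norm at most $2d/h$. Every gradient step or grid move changes $a$ by at most one.

We show by induction that all iterates lie in $\mathcal L_\delta$. If the iterates so far do, their intercepts lie in $\mathcal A$ by (10). The interval they span lies in the $1$-neighborhood of $\mathcal A$, so its length is at most $A$. The next intercept is therefore within $A+1$ of the initial one. Since $F$ does not increase, the next iterate satisfies
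$$\widehat R+\lambda\|\beta\|_1\le1-2\delta+c_0(A+1)\le1-\delta.$$

The same bound on the intercept shows that $F$ decreases by at most one in total. Each iteration except the last lowers it by at least $h\lambda^2/128$, which gives the iteration count. The output is $\lambda$-stationary, and no grid move lowers $F$ by $\lambda\le c_1$. So alternative (b) of Theorem 2 fails, and (a) holds. ∎

### A.4 Proof of Theorem 3

Fix $\alpha>0$ and put $\Delta=\tilde\beta-\beta_0$. By Proposition 2 and sure screening, the following hold with probability at least $1-\alpha-o(1)$:

- $\Delta$ is supported on $\widehat{\mathcal M}\cup\{j_0\}$, and $|\widehat{\mathcal M}|\le m_n$;
- $\|\Delta\|_2^2\le C_s^2s_0\lambda^2=o(n^{-1/2})$;
- $b:=g''(\tilde a)\ge1/C_s$.

Condition on such an outcome of Step 1. All bounds below are uniform over these outcomes. Put $\psi=\ell'$, $\tilde\varepsilon_i=\varepsilon_i-\tilde a$, $z_i=X_i^T\Delta$ and $v=\mathrm{Var}\,\psi(\tilde\varepsilon)$, so that $b=\mathrm E\psi'(\tilde\varepsilon)$.

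*The variance $v$ is bounded below.* We have $\Pr\{\psi'(\tilde\varepsilon)\ge b/2\}\ge b/(2L)$. Cover $[-r_0,r_0]$ by a bounded number of intervals of length $b/(4L)$. One of them has probability bounded below and satisfies $\psi'\ge b/4$ throughout. On the event that $\tilde\varepsilon$ falls in that interval, $\psi(\tilde\varepsilon)$ has a bounded subprobability density. This bounds $v$ away from zero.

*No single weight dominates.* Let $Z_i$ be the population residual of $X_{ij_0}$ on $X_{i,\widehat{\mathcal M}}$. Its variance is at least $\gamma$ and its fourth moment is bounded.

The sample Gram matrix of $(1,X_{\widehat{\mathcal M}})$ differs from its expectation by $O_P\{(m_n+1)/\sqrt n\}=o_P(1)$ in Frobenius norm. Since $Z_i$ is uncorrelated with these regressors, $\|\widehat Z-Z\|_2^2=O_P(m_n+1)$. Hence $\|\widehat Z\|_2$ is of order $\sqrt n$, and $\max_i|\widehat Z_i|=o_P(\|\widehat Z\|_2)$.

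*Expansion of the score.* The normal equations give $\sum_i\widehat Z_i=0$ and $\sum_i\widehat Z_iz_i=\Delta_{j_0}\|\widehat Z\|_2^2$. Taylor's theorem therefore yields
$$\begin{aligned}\sum_i\widehat Z_i\psi(r_i)={}&\sum_i\widehat Z_i\{\psi(\tilde\varepsilon_i)-\mathrm E\psi(\tilde\varepsilon)\}-b\Delta_{j_0}\|\widehat Z\|_2^2\\&-\sum_i\widehat Z_i\{\psi'(\tilde\varepsilon_i)-b\}z_i+O\Big(\sum_i|\widehat Z_i|z_i^2\Big).\end{aligned}$$
We have $\sum_iz_i^4=O_P(n\|\Delta\|_2^4)=o_P(1)$. By the Cauchy–Schwarz inequality, the last term is $o_P(\|\widehat Z\|_2)$. So is the third term, which given the covariates has mean zero and variance at most $L^2\|\widehat Z\|_2^2\max_iz_i^2$.

Finally, $\hat v-v=o_P(1)$ and $\hat b-b=O_P(\|\Delta\|_2+n^{-1/2})$, so $(\hat b-b)\Delta_{j_0}\|\widehat Z\|_2=o_P(1)$. It follows that
$$\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})=\frac{\sum_i\widehat Z_i\{\psi(\tilde\varepsilon_i)-\mathrm E\psi(\tilde\varepsilon)\}}{\sqrt v\,\|\widehat Z\|_2}+o_P(1).$$
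Since $\psi$ is bounded, Lindeberg's theorem applies conditionally on the covariates. Letting $\alpha\to0$ completes the proof. ∎
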